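# The Learnability Threshold of $k$-Convex Boolean Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ekin, Hammer and Kogan proved that the $k$-convex Boolean functions of $n$ variables are PAC-learnable for $k>\frac n2-1$, and are not PAC-learnable for $k\le\frac n2-\Omega(n)$. We close this gap: the class is PAC-learnable if and only if $k\ge\frac n2-O(\sqrt n)$. For all $n$ and $k$, we show that a chain of $k$-convex functions has length less than twice the VC-dimension of the class, so that the convexification method is within a factor 2 of the best on-line learner. In the whole learnable range we express the VC-dimension, up to a factor $O(\log n)$, through sizes of binary codes. We also show that it equals $n$ for $k\ge\frac n2$, and has order $n(n-2k)$ for $1\le n-2k=o(n^{1/3})$.

# 1 Introduction

In logical analysis of data, a Boolean function is inferred from some of its true and false points, with the help of a structural assumption. One such assumption is $k$-convexity, introduced in [9], which says that the true points form subcubes at mutual Hamming distance greater than $k$. As $k$ decreases, the assumption fits more data sets but has less predictive power. We determine how small $k$ can be if prediction from polynomially many examples is to remain possible.

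Ekin, Hammer and Kogan [8, Theorem 6.11] showed that $k$-convex functions are PAC-learnable if $k>\frac n2-1$, and are not if $k\le\frac n2-\Omega(n)$. Their lower bound is a volume estimate, which is superpolynomial only when $\frac n2-k$ grows faster than $\sqrt{n\log n}$. The closest later work is that of Stadtländer, Horváth and Wrobel [18]. They extend the algorithm of [8] to metric spaces, and bound the VC-dimension by $O(ns\log s)$ when the number of subcubes is at most $s$. To our knowledge, the threshold in $k$ has not been determined before.

Our main result (Theorem 6.3) is that the class is PAC-learnable if and only if
$$k\ge\frac n2-O(\sqrt n).$$
At $k=\lfloor\frac n2-\tau\sqrt n\rfloor$, the number of examples needed grows as a power of $n$ whose exponent tends to infinity with $\tau$. For $\tau<\frac12$ and fixed accuracy and confidence, $O(n^2)$ examples suffice. This is the bound obtained in [8] for $k>\frac n2-1$, and we show that it fails for every $\tau>\frac12$. In the range $k>\frac n2-1$ itself, we reduce it to the optimal $O(n)$.

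The quantitative bounds rest on two results valid for all $n$ and $k$. The first says that the longest chain of $k$-convex functions is shorter than twice the VC-dimension. The second compares the VC-dimension, from both sides, with sizes of error-correcting codes. The estimates for codes that we then apply are known (see [4, 6, 14, 15, 17]), and we claim no new bound on codes.

# 2 Basic Concepts

## 2.1 Convex functions

Let $B^n=\{0,1\}^n$, with the Hamming distance $d$. We identify a Boolean function with its set of true points. A *subcube* of dimension $r$ is obtained by fixing $n-r$ coordinates. The distance between two subcubes equals the number of their *conflicts*, i.e. of the coordinates which they fix to opposite values.

Throughout, $k\ge2$ is an integer.

**Definition 2.1** *A function is* $k$-convex *if, together with any two points at distance at most $k$, it contains the smallest subcube containing both. The class of these functions on $B^n$ is denoted by $\mathcal F(n,k)$. A* packing *is a family of subcubes at pairwise distance at least $k+1$.*

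We allow every $n\ge0$, including $n<k$. Convexity is preserved by intersections and by restrictions to subcubes. In particular, each $S\subseteq B^n$ lies in a smallest $k$-convex set $[S]$, called its *envelope*. We use the following facts from [9] (see [8, Propositions 3.4 and 3.10]).

**Proposition 2.2** *A function is $k$-convex if and only if it is the union of a packing. This packing is unique, and its members are called the* blocks *of the function. The envelope of a union of subcubes is obtained by replacing, as long as possible, two subcubes at distance at most $k$ by the smallest subcube containing both.*

## 2.2 Codes

Let $A(n,d)$ be the largest size of a *code* of length $n$ and distance $d$, i.e. of a subset of $B^n$ with all pairwise distances at least $d$. Choosing one point in each subcube shows that a packing has at most $A(n,k+1)$ members. Packings have also been studied as box codes [13] and as bipartite coverings of multigraphs [1, 12].

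## 2.3 Learning

A learner receives independent points from an unknown distribution on $B^n$, labelled by an unknown $f\in\mathcal F(n,k)$. The *error* of a hypothesis is the probability that it differs from $f$ at a random point. For $k=k(n)$, the class is *PAC-learnable* if, with time and sample size polynomial in $n$, $1/\epsilon$ and $1/\delta$, a learner can find a member of the class whose error is at most $\epsilon$ with probability at least $1-\delta$.

An *on-line* learner receives arbitrary points, predicts each label before seeing it, and is charged for its mistakes.

A set $S$ is *shattered* if each of its subsets has the form $S\cap f$ with $f\in\mathcal F(n,k)$. The *VC-dimension* $V(n,k)$ is the largest size of a shattered set. Every deterministic on-line learner can be forced to make $V(n,k)$ mistakes. The corresponding PAC bound is due to Ehrenfeucht, Haussler, Kearns and Valiant [7].

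**Proposition 2.3** *If $\epsilon\le\frac18$ and $\delta\le\frac1{100}$, then learning a class of VC-dimension $V\ge2$ requires $\Omega\big((V+\ln\frac1\delta)/\epsilon\big)$ examples, whatever the running time and the form of the hypotheses.*

# 3 Chains of Convex Functions

In this section and the next, $k$ is arbitrary but fixed, and we write $V(n)$ for $V(n,k)$.

**Definition 3.1** *The* height *$H(n)$ is the largest $h$ for which $\mathcal F(n,k)$ contains a chain $f_0\subsetneq f_1\subsetneq\dots\subsetneq f_h$. The* weight *of a packing with dimensions $r_1,\dots,r_s$ is $\sum_i(r_i+2)$. The largest weight of a packing in $B^n$ is denoted by $U(n)$.*

For a general class closed under intersection, the VC-dimension does not bound the height. For example, the initial segments of a linear order have VC-dimension 1. Convex functions behave differently, because they can be chosen independently in the members of a packing.

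**Lemma 3.2** *If $B^n$ has a packing with dimensions $r_1,\dots,r_s$, then*
$$V(n)\ge\sum_iV(r_i)\qquad\text{and}\qquad U(n)\ge\sum_iU(r_i).$$
*Moreover, for all $n\ge0$,*
$$V(n)\ge\max\{n,1+\tfrac n2\},\qquad U(n+1)\ge U(n)+1,\qquad U(n)\le2V(n).$$

**Proof.** If we choose a packing inside each of the given subcubes, the chosen subcubes together form a packing of $B^n$. This gives the inequality for $U$. By Proposition 2.2, it also shows that a union of shattered sets, one in each given subcube, is shattered.

We have $V(0)=1$ and $V(1)=2$. The $n$ unit vectors are shattered, since the term $\prod_{i\notin I}\bar x_i$ selects those indexed by $I$. Hence $V(n)\ge\max\{n,1+\frac n2\}$.

Replacing each member $Q$ of a heaviest packing by $Q\times\{0,1\}$ gives $U(n+1)\ge U(n)+1$. Finally, every packing satisfies $\sum_i(r_i+2)\le2\sum_iV(r_i)\le2V(n)$. □

**Theorem 3.3** *For all $n\ge2$ and $k\ge2$,*
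$$V(n)+1\;\le\;H(n)\;\le\;U(n)-1\;\le\;2V(n)-1.$$

**Proof.** The last inequality is in Lemma 3.2. We prove the middle one for all $n\ge0$ by induction, starting from $H(0)=1$ and $U(0)=2$.

Let $n\ge1$, and let $f_0\subsetneq\dots\subsetneq f_h$ be a longest chain. Then $f_0=\emptyset$, $f_h=B^n$ and $h\ge2$. Hence $f_{h-1}$ has blocks $Q_1,\dots,Q_s$, where $s\ge1$ and each dimension $r_i$ is less than $n$.

Each of the first $h-1$ inclusions remains strict after restriction to some $Q_i$. The restrictions to $Q_i$ are $k$-convex, so at most $H(r_i)$ inclusions are strict on $Q_i$. By induction,
$$h\le1+\sum_iH(r_i)\le1-s+\sum_iU(r_i).$$
If $s\ge2$, the right side is at most $U(n)-1$ by Lemma 3.2. If $s=1$, it equals $U(r_1)$, which is at most $U(n)-1$ because $r_1<n$.

For the first inequality, let $S$ be a shattered set of size $V(n)$. Then $[T]\cap S=T$ for all $T\subseteq S$. Adding the points of $S$ in any order and taking envelopes therefore gives a chain of length $V(n)$ from $\emptyset$ to $[S]$. We show that some such chain can be lengthened.

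If $S$ contains $x,y$ with $2\le d(x,y)\le k$, begin the order with these points. The subcube $[\{x,y\}]$ has dimension at least 2, so one of its edges through $x$ can be inserted after $\{x\}$. If there is no such pair, then $S$ is itself $k$-convex. It differs from $B^n$, which contains a pair at distance 2, and so $B^n$ can be appended to the chain. □

**Example 3.4** For $n=2$ the class consists of the empty set and the subcubes. Here $V=2$, $H=3$ and $U=4$, so all three inequalities are equalities.

# 4 VC-Dimension of Convex Functions

We now bound the weight of a packing. Our first bound uses Plotkin's double counting, as in [8, Lemma 6.6], while keeping track of the dimensions. For this kind of count in the language of bipartite coverings, see [1, 12].

**Theorem 4.1** *For all $n\ge2$ and $k\ge2$,*
$$V(n)\le H(n)-1\le n+\max\{n-2k,0\}\,\big(A(n,k+1)-1\big).$$

**Proof.** Consider a packing with $s\ge1$ members whose dimensions add up to $R$. If $s_j$ members fix coordinate $j$, then at most $s_j^2/4$ pairs conflict in it. Since $s_j\le s$ and $\sum_js_j=ns-R$,
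$$(k+1)\frac{s(s-1)}2\le\sum_j\frac{s_j^2}4\le\frac s4(ns-R).$$
Thus $R\le ns-2(k+1)(s-1)$, and the weight satisfies
$$R+2s\le n+2+(n-2k)(s-1).$$
The claim follows from $s\le A(n,k+1)$ and Theorem 3.3. □

**Corollary 4.2** *If $n\ge2$ and $k\ge\frac n2$, then $V(n)=n$ and $H(n)=n+1$.*

**Proof.** Combine Theorem 4.1 with $V(n)\ge n$. □

A code $C$ of length $n-r$ and distance $k+1$ gives the packing $\{\{c\}\times B^r:c\in C\}$. The next theorem shows that these packings account for the VC-dimension up to a logarithmic factor.

**Theorem 4.3** *Let $n\ge2$, $k\ge2$, and*
$$L=\max_{0\le r\le n}\ \max\{r,1\}\,A(n-r,k+1).$$
*Then*
$$L\le V(n)\le\big(6+20\ln A(n,k+1)\big)\,L.$$

**Proof.** The lower bound is Lemma 3.2, applied to the packings just described.

For the upper bound, take a packing $Q_1,\dots,Q_s$ of weight $U(n)$, with dimensions $r_1\ge\dots\ge r_s$. We claim that
$$r_m\le\max\{16\ln m,\ 4L/m\}\qquad(1\le m\le s).\tag{1}$$

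Suppose that $r=r_m>16\ln m$. For $i\le m$, choose $x_i\in Q_i$ uniformly and independently. If $i<j\le m$, then $x_i$ and $x_j$ differ in all conflicts of $Q_i$ and $Q_j$. They also differ, independently and with probability $\frac12$, in each of the at least $r$ free coordinates of $Q_i$, none of which is a conflict. By Hoeffding's inequality,
$$\operatorname{Prob}\big(d(x_i,x_j)<k+1+r/4\big)\le e^{-r/8}<m^{-2}.$$
So for some choice all distances are at least $k+1+q$, where $q=\lceil r/4\rceil$. Deleting $q$ coordinates gives $A(n-q,k+1)\ge m$. Hence $L\ge qm\ge rm/4$, which proves (1).

Summing (1) over $m$, we get
$$V(n)\le U(n)\le s(2+16\ln s)+4L(1+\ln s).$$
It remains to use $s\le A(n,k+1)\le L$. □

# 5 Codes of Large Distance

This section collects the known estimates that we need. We write codewords as vectors in $\{\pm1\}^n$, so that $\langle x,y\rangle=n-2d(x,y)$.

**Proposition 5.1**

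1. (Balla [4]) *If $0\le j=o(n^{1/3})$, then a code of length $n$ and distance at least $\frac n2-j$ has at most $(2+o(1))n$ words.*
2. (See [6, Theorem 1.1].) *For every sufficiently large multiple $N$ of 4, there are at least $N/4$ pairwise orthogonal vectors in $\{\pm1\}^N$.*
3. (Kerdock; see [14, Chapter 15].) *If $N=4^a$ with $a\ge2$, then $A\big(N,\frac12(N-\sqrt N)\big)\ge N^2$.*

We prove the next two estimates, since we need them for all large lengths and with specific exponents. The first is the linear programming bound of McEliece, Rodemich, Rumsey and Welch [15], whose behavior in this range is examined in [17].

Define the Hermite polynomials by $He_0=1$, $He_1=u$ and $He_{i+1}=u\,He_i-i\,He_{i-1}$. Let $\xi_\ell$ be the largest zero of $He_\ell$, so that $\xi_1=0$, $\xi_2=1$ and $\xi_3=\sqrt3$. The zeros of $He_\ell$ are real and symmetric about 0, and their squares add up to $\ell(\ell-1)$. Hence $\xi_\ell\ge\sqrt{\ell-1}$.

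**Lemma 5.2** *Fix $\ell\ge2$ and $t<\xi_\ell$. If distinct vectors of $C\subseteq\{\pm1\}^n$ have inner products at most $t\sqrt n$, then $|C|=O(n^{\ell-1/2})$.*

**Proof.** We may increase $t$ so that $\xi_{\ell-1}<t<\xi_\ell$. By the interlacing of zeros, $He_i(t)>0$ for $i<\ell$, and $He_\ell(t)<0$.

For $z\in\{\pm1\}^n$, put $u=n^{-1/2}\sum_jz_j$ and $z_I=\prod_{j\in I}z_j$. The functions
$$p_i=\binom ni^{-1/2}\sum_{|I|=i}z_I$$
are orthonormal for the uniform distribution. With $p_{-1}=0$, they satisfy
$$u\,p_i=b_{i+1}p_{i+1}+b_ip_{i-1},\qquad b_i=\sqrt{i(n-i+1)/n}.$$
Thus $p_i$ is a polynomial of degree $i$ in $u$. For fixed $i$, its coefficients converge to those of $He_i/\sqrt{i!}$ as $n\to\infty$. For large $n$ we therefore have $p_i(t)>0$ for $i<\ell$, and $p_\ell(t)<0$.

Let $K(u)=\sum_{i<\ell}p_i(t)p_i(u)$. The recurrence gives the Christoffel–Darboux identity
$$(u-t)K(u)=b_\ell\big(p_{\ell-1}(t)p_\ell(u)-p_\ell(t)p_{\ell-1}(u)\big).$$
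Both $K$ and $(u-t)K$ are nonnegative combinations of the monomials $z_I$. So is their product $P(u)=(u-t)K(u)^2$. By orthonormality, the coefficient of $z_\emptyset$ in $P$ is $P_0=-b_\ell\,p_\ell(t)p_{\ell-1}(t)$, which tends to a positive limit.

Substitute for $z$ the coordinatewise product of $x,y\in C$, and sum over all ordered pairs. Each monomial contributes $(\sum_{x\in C}x_I)^2\ge0$, while $P(u)\le0$ for $u\le t$. Therefore
$$P_0|C|^2\le\sum_{x,y\in C}P\big(\langle x,y\rangle/\sqrt n\big)\le|C|\,P(\sqrt n).$$
Since $P$ has degree $2\ell-1$ and bounded coefficients, $P(\sqrt n)=O(n^{\ell-1/2})$. □

The second estimate is the standard construction from quadratic characters (compare [2]), padded to an arbitrary length.

**Lemma 5.3** *Fix an integer $D\ge1$ and $t>2D-2$. For all large $n$, there are $\Omega(n^D)$ vectors in $\{\pm1\}^n$ with pairwise inner products at most $t\sqrt n$.*

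**Proof.** For $D=1$, append at most three coordinates to the vectors of Proposition 5.1(2).

Let $D\ge2$, and let $p$ be the largest prime not exceeding $n$. By [3], $w=n-p=O(n^{0.525})$. There are $M=(1+o(1))p^D/D$ monic irreducible polynomials $g$ of degree $D$ over $\mathbb F_p$. They have no roots in $\mathbb F_p$, so each gives a vector $(\chi(g(a)))_{a\in\mathbb F_p}\in\{\pm1\}^p$, where $\chi$ is the quadratic character.

For $g\ne g'$, the product $gg'$ is monic and squarefree of degree $2D$. The smooth projective model of $y^2=g(x)g'(x)$ has genus $D-1$, and has $p+2+\sum_a\chi(g(a)g'(a))$ rational points. By the Hasse–Weil bound this number is at most $p+1+2(D-1)\sqrt p$. So the inner product of the two vectors is at most $(2D-2)\sqrt p$.

Append $w$ independent random signs to every vector. For a given pair, Hoeffding's inequality shows that these add more than $2\sqrt{w\ln M}$ to the inner product with probability at most $M^{-2}$. For some choice of signs this happens for no pair. Since $\sqrt{w\ln M}=o(\sqrt n)$, the lemma follows. □

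# 6 Probabilistic Properties

We learn by maintaining the envelope of the true examples, as shown in Figure 1. This is an incremental form of the convexification method of [8], and an instance of the closure algorithm of [11, 16].

Figure 1: Procedure **on-line envelope** (**int** $k$)

**Input:** A sequence of points labelled by some $f\in\mathcal F(n,k)$

**Output:** The blocks of the envelope of the true examples

**Algorithm:**

```
begin
    Blocks = empty list
    for each example x
        predict 1 if x lies in a member of Blocks, and 0 otherwise
        if the prediction is 0 and the label is 1
            Q = {x}
            while some Q' in Blocks has d(Q,Q') ≤ k
                delete Q' from Blocks
                Q = smallest subcube containing Q and Q'
            insert Q into Blocks
    return Blocks
end
```

**Theorem 6.1** *Let $n,k\ge2$ and $V=V(n,k)$. The procedure processes $m$ examples in $O(mnA(n,k+1))$ time and makes at most $2V-1$ mistakes. If the examples are random and*
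$$m\ge\frac{4V+2\ln(1/\delta)}\epsilon,$$
*then its output has error at most $\epsilon$ with probability at least $1-\delta$.*

**Proof.** The list is always a packing, so one scan of it takes $O(nA(n,k+1))$ time. There are at most $m$ insertions, hence at most $m$ deletions and $O(m)$ scans.

By Proposition 2.2, the hypothesis $g_i$ after $i$ examples is the envelope of the true ones among them. Thus $g_0\subseteq g_1\subseteq\dots\subseteq f$, and each mistake makes the hypothesis strictly larger. By Theorem 3.3 there are at most $2V-1$ mistakes.

Let $M_i$ count the mistakes on the first $i$ examples. Put $Z_i=e^{-M_i}$ if $g_i$ has error greater than $\epsilon$, and $Z_i=0$ otherwise. The error never increases, so $Z_{i-1}=0$ implies $Z_i=0$. If $Z_{i-1}>0$, the next example causes a mistake with probability greater than $\epsilon$. In both cases, the expectation of $Z_i$ given the earlier examples is at most
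$$\big(1-\epsilon(1-e^{-1})\big)Z_{i-1}\le e^{-\epsilon/2}Z_{i-1}.$$
Hence $g_m$ has error greater than $\epsilon$ with probability at most $e^{2V}\,\mathbb E Z_m\le e^{2V-\epsilon m/2}\le\delta$. □

The mistake bound, which is the new part of Theorem 6.1, is within a factor 2 of that of any deterministic learner. The sample size has optimal order by Proposition 2.3; this is known for closure algorithms in general [5, 10]. It remains to evaluate $V(n,k)$.

**Theorem 6.2** *Fix $\tau>0$, and let $n\to\infty$.*

1. *If $k\ge\frac n2-\tau\sqrt n$, then $V(n,k)=O(n^\ell)$ for every fixed $\ell$ with $\xi_\ell>2\tau$. In particular, one can take $\ell=\lfloor4\tau^2\rfloor+2$.*
2. *If $k\le\frac n2-\tau\sqrt n$, then $V(n,k)=\Omega(n^{\lceil\tau\rceil+1/2})$.*
3. *If $1\le n-2k=o(n^{1/3})$, then $V(n,k)=\Theta(n(n-2k))$.*

**Proof.** 1. A code of distance $k+1$ has inner products at most $2\tau\sqrt n$. Lemma 5.2 gives $A(n,k+1)=O(n^{\ell-1/2})$. Since $n-2k\le2\tau\sqrt n$, the claim follows from Theorem 4.1.

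2. Let $D=\lceil\tau\rceil$, and choose $\eta>0$ such that $t=2\tau-2\eta>2D-2$. Put $r=\lfloor\eta\sqrt n\rfloor$ and $N=n-r$. For large $n$,
$$N-2(k+1)\ge(2\tau-\eta)\sqrt n-2\ge t\sqrt N.$$
Lemma 5.3 gives $A(N,k+1)=\Omega(n^D)$, and Theorem 4.3 gives $V(n,k)\ge rA(N,k+1)$.

3. The upper bound follows from Theorem 4.1 and Proposition 5.1(1). If $n-2k<8$, the lower bound follows from $V(n,k)\ge n$. Otherwise, let $N\in\{2k+2,2k+4\}$ be divisible by 4. Then $n-N\ge\frac12(n-2k)$, and $A(N,k+1)\ge N/4$ by Proposition 5.1(2). Theorem 4.3 gives $V(n,k)\ge(n-2k)N/8$, where $N=(1-o(1))n$. □

We can now prove the main result.

**Theorem 6.3** *Let $2\le k(n)\le n$. The class $\mathcal F(n,k(n))$ is PAC-learnable if and only if there is a constant $\tau$ such that*
$$k(n)\ge\frac n2-\tau\sqrt n\quad\text{for all }n.\tag{2}$$
*If (2) holds, the procedure of Figure 1 learns the class in polynomial time, using only the true examples. If (2) fails for every $\tau$, no learner has polynomial sample size, even with unlimited time and arbitrary hypotheses.*

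**Proof.** If (2) holds, then $A(n,k+1)\le V(n,k)=n^{O(1)}$ by Theorems 4.3 and 6.2(1). The sample size and the running time in Theorem 6.1 are therefore polynomial, and the output is $k$-convex.

Otherwise, for every $\tau>0$ there are infinitely many $n$ with $k(n)\le\frac n2-\tau\sqrt n$. For these $n$, Theorem 6.2(2) gives $V(n,k(n))=\Omega(n^\tau)$. So no polynomial bounds the VC-dimension, and Proposition 2.3 completes the proof. □

Under (2) we have $\ln A(n,k+1)=O(\log n)$. Theorem 4.3 therefore expresses the VC-dimension through code sizes, up to a factor $O(\log n)$, in the whole learnable range. The same threshold governs the number of $k$-convex functions.

**Corollary 6.4** *The quantity $\log_2|\mathcal F(n,k(n))|$ is bounded by a polynomial in $n$ if and only if (2) holds for some $\tau$.*

**Proof.** There are $3^n$ subcubes, and a function has at most $A(n,k+1)\le V(n,k)$ blocks. Hence
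$$2^{V(n,k)}\le|\mathcal F(n,k)|\le(3^n+1)^{V(n,k)}.$$
The preceding proof shows that $V(n,k(n))$ is polynomially bounded exactly under (2). □

**Corollary 6.5** *Let $k=\lfloor\frac n2-\tau\sqrt n\rfloor$. If $0<\tau<\frac12$, then $V(n,k)=O(n^2)$. If $\tau>\frac12$, then $V(n,k)=\Omega(n^{5/2})$ along an infinite sequence of values of $n$.*

**Proof.** For the first claim, apply Theorem 6.2(1) with $\ell=2$ and with a constant strictly between $\tau$ and $\frac12$.

For the second, let $N=4^a$, $r=\lfloor(\tau-\frac12)\sqrt N\rfloor$ and $n=N+r$. Then $k<\frac12(N-\sqrt N)$, so Theorem 4.3 and Proposition 5.1(3) give $V(n,k)\ge rN^2$. □

**Remark 6.6** Membership queries do not move the threshold, by a standard counting argument (compare [19]). Take the uniform distribution on a shattered set $S$ of size $V=V(n,k)$, and the target $[T]$ for a uniformly random $T\subseteq S$. Fix the learner's coins and the sequence of sample points. If it sees at most $q$ labels, from examples or from queries, it has at most $2^q$ possible outputs. By Hoeffding's inequality, each output has error at most $\frac14$ for at most a fraction $e^{-V/8}$ of the sets $T$. Success with probability $\frac12$ therefore requires $q\ge V/8-1$.

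Finally, we relate the exponent of the sample size to that of codes. For $\tau>0$, put $k_\tau(n)=\lfloor\frac n2-\tau\sqrt n\rfloor$ and
$$\alpha(\tau)=\limsup_{n\to\infty}\log_nA(n,k_\tau(n)+1).$$
This function is nondecreasing, and $1\le\alpha(\tau)<\infty$ by Lemmas 5.2 and 5.3.

**Corollary 6.7** *At every continuity point of $\alpha$, and hence for all but countably many $\tau>0$,*
$$\limsup_{n\to\infty}\log_nV(n,k_\tau(n))=\alpha(\tau)+\tfrac12.$$

**Proof.** The upper bound follows from Theorem 4.1. For $0<\eta<\tau$, put $r=\lfloor\eta\sqrt n\rfloor$ and $N=n-r$. For large $n$ we have $k_\tau(n)\le k_{\tau-\eta}(N)$, so Theorem 4.3 gives
$$V(n,k_\tau(n))\ge r\,A(N,k_{\tau-\eta}(N)+1).$$
As $n$ grows, $N$ takes all large integer values, and $N/n\to1$. The limit superior is therefore at least $\alpha(\tau-\eta)+\frac12$. Now let $\eta\to0$. □

# 7 Concluding Remarks

We have determined all sequences $k(n)$ for which the $k$-convex functions are PAC-learnable. The boundary lies at distance of order $\sqrt n$ below $\frac n2$. Whenever any algorithm can learn the class from polynomially many examples, the convexification method does so in polynomial time. Its mistake bound is within a factor 2 of the optimum on both sides of the boundary.

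We have not determined the exact exponent of the sample size at $k=\frac n2-\tau\sqrt n$. Theorem 6.2 places it between a linear and a quadratic function of $\tau$. By Corollary 6.7, finding its order of growth is equivalent to finding that of the exponent $\alpha(\tau)$ for binary codes, which to our knowledge remains open (see [17]).
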